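# A short convergence proof for the semi-smooth Newton method with affine control constraints of full row rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear-quadratic control problems with an invertible state operator and pointwise constraints $Cu\le\psi$ are considered, where $C$ is surjective and the control cost is weighted according to $C$. A short proof is given of the local superlinear convergence theorem of De Los Reyes and Kunisch, under the hypothesis that the linearized adjoint term in the max-operation maps $L^2$ into $L^q$ for some $q>2$. The proof completes one square and integrates one pointwise inequality. It also yields global convergence for large control costs, and it extends to smooth nonlinear state equations under a second order condition on the whole control space. An example shows that $L^q$-regularity of the adjoint state alone does not suffice for general control operators.

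**Keywords:** affine control constraints, semi-smooth Newton methods, superlinear convergence.

## 1. Introduction

The primal-dual active set strategy of Bergounioux, Ito and Kunisch (1999) is a standard solver for problems with bounds on the control. Its fast local convergence in function space is explained by the theory of semi-smooth Newton methods, see Hintermüller, Ito and Kunisch (2002) and Ulbrich (2003). De Los Reyes and Kunisch (2009) extended the method to constraints $Cu\le\psi$. Their main result, Theorem 3, asserts local superlinear convergence for linear state equations, surjective $C$ and a suitably weighted control cost. Its proof uses an auxiliary control problem, Lagrange multipliers for that problem, and separate estimates on the kernel of its constraints and on the orthogonal complement.

The shortest alternative that we can assemble from the literature is to transform the constraints into bounds and apply the theory for box constraints. That theory combines an abstract Newton theorem, Newton differentiability of the max-operator, a chain rule and a uniform bound for the inverse derivatives. Schiela (2008) simplified the differentiability part by means of a continuity theorem for superposition operators. The Newton operator is inverted by splitting the unknown along the active and inactive sets, as in Hintermüller et al. (2002) and Hinze and Vierling (2009). Alternatively one passes to a dual equation and recovers the control afterwards, as in Wachsmuth (2025).

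We also transform the constraints into bounds, but use none of this theory. Testing the Newton operator with the Hessian of the reduced cost gives a sum of nonnegative terms. This proves invertibility and the uniform bound at once, with no splitting and no auxiliary or dual problem. The right hand side of the error equation is either zero or equal to one fixed function at each point, and a single truncation shows that it is of higher order. Besides the projection characterization of a convex minimizer, only the Lax–Milgram lemma and continuity of a finite measure are needed.

The ingredients have precedents. The transformation is implicit in the weight chosen by De Los Reyes and Kunisch. Our test function corresponds to the factor $I+M^T$ in the projection methods of He (1994) and Solodov and Tseng (1996) for affine variational inequalities with matrix $M$. That only sign changes contribute to the linearization error of the max-function is the starting point of Hintermüller et al. (2002), and level set estimates for this error appear in Ulbrich (2003) and Schiela (2008). The contribution here is the resulting short proof.

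Section 2 states the problem and the hypotheses, and Section 3 proves the main theorem. Sections 4 and 5 derive the global and the nonlinear convergence theorems from the same formulas. Section 6 contains the example concerning the smoothing hypothesis.

## 2. Optimal control problem

Let $\hat\Omega\subset\mathbb R^n$ be bounded and measurable, let $U=L^2(\hat\Omega,\mathbb R^m)$, and let $Y$ be a Hilbert space. Unmarked norms and inner products of functions are those of $L^2$. The problem is

$$
\begin{cases}
\min\ J(y)+\frac\alpha2|Cu|^2+\frac\alpha2|Pu|^2\\
\text{subject to } e_yy+e_uu=f,\quad Cu\le\psi\ \text{ a.e.}
\end{cases}\tag{1}
$$

Here $\alpha>0$, $C\in\mathbb R^{l\times m}$, $\psi\in L^2(\hat\Omega,\mathbb R^l)$, and $P$ projects $\mathbb R^m$ orthogonally onto $\ker C$. Further, $e_y\in\mathcal L(Y,Y')$, $e_u\in\mathcal L(U,Y')$, $f\in Y'$, and $J(y)=\frac12(y,Qy)_Y+(y_0,y)_Y$ with $y_0\in Y$ and $Q\in\mathcal L(Y)$ positive semi-definite. Only the symmetric part of $Q$ enters $J$, so we take $Q$ self-adjoint.

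**ASSUMPTION 1** *The operator $e_y$ has a bounded inverse, and $C$ is surjective.*

Each control then has a state $y(u)$ and an adjoint state $p(u)\in Y$, defined by $e_y^*p(u)=-J'(y(u))$. Both maps are continuous and affine, and $e_u^*p(u)$ is the gradient of $u\mapsto J(y(u))$. We denote the linear part of $p$ by $p'$.

**ASSUMPTION 2** *For some $q\in(2,\infty)$, the map $h\mapsto Ce_u^*p'(h)$ is bounded from $U$ to $L^q(\hat\Omega,\mathbb R^l)$.*

**REMARK 1** Assumption 2 is the form in which De Los Reyes and Kunisch (2009) use their hypothesis (19), when they apply the chain rule to the max-term. That hypothesis is worded as continuity of $u\mapsto p(u)$ into $L^q$. This implies Assumption 2 whenever $e_u^*$ preserves $L^q$, as it does for distributed controls. For arbitrary $e_u$ the hypothesis must be read as including $e_u^*$, as in their condition (H1), since otherwise the theorem is false (Section 6). Their linear independence assumption follows from surjectivity of $C$.

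Let the rows of $E$ be an orthonormal basis of $\ker C$, and put $D=CC^T$. Then $CE^T=0$, $EE^T=I$ and $E^TE=P$, so that

$$
T=\begin{pmatrix}C\\E\end{pmatrix}\quad\text{satisfies}\quad
T^{-T}=\begin{pmatrix}D^{-1}C\\E\end{pmatrix},\qquad |Tu|^2=|Cu|^2+|Pu|^2 .
$$

We use $w=Tu$ as the unknown. We regard it as a scalar function on the finite measure space $X=\hat\Omega\times\{1,\dots,m\}$, whose constrained part is $X_0=\hat\Omega\times\{1,\dots,l\}$. Set

$$
g(w)=T^{-T}e_u^*p(T^{-1}w),\qquad
\phi=\begin{cases}-\alpha\psi&\text{on }X_0,\\-\infty&\text{on }X\setminus X_0.\end{cases}
$$

The map $g$ is the gradient of the convex quadratic functional $w\mapsto J(y(T^{-1}w))$. Hence its linear part $H$ is bounded, self-adjoint and positive semi-definite. It does not depend on $\alpha$. Assumption 2 provides a constant $c$ with

$$
|Hh|_{L^q(X_0)}\le c\,|h|\quad\text{for all }h\in L^2(X).\tag{2}
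$$

Problem (1) now consists in minimizing the strongly convex functional $J(y(T^{-1}w))+\frac\alpha2|w|^2$ over the nonempty closed convex set $\{w\le-\phi/\alpha\}$. Its unique solution $w^*=Tu^*$ is characterized by being the projection of $-g(w^*)/\alpha$ onto this set. In other words, $w^*$ is the unique zero of

$$
\Phi(w)=\alpha w+\max(g(w),\phi).\tag{3}
$$

## 3. Semi-smooth Newton method

The method of De Los Reyes and Kunisch is based on

$$
F(u)=\begin{pmatrix}\alpha Cu+D^{-1}Ce_u^*p(u)+\max\big(0,-D^{-1}Ce_u^*p(u)-\alpha\psi\big)\\ \alpha Pu+Pe_u^*p(u)\end{pmatrix},
$$

$$
G_F(u)h=\begin{pmatrix}\alpha Ch+\chi_uD^{-1}Ce_u^*p'(h)\\ \alpha Ph+Pe_u^*p'(h)\end{pmatrix},
$$

both with values in $Z=L^2(\hat\Omega,\mathbb R^l)\times L^2(\hat\Omega,\ker C)$. The matrix function $\chi_u$ is diagonal. Its $i$-th entry is $0$ where $(-D^{-1}Ce_u^*p(u)-\alpha\psi)_i>0$ and $1$ elsewhere.

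**ALGORITHM 1** *Given $u_0\in U$, compute $u_{k+1}$ from $G_F(u_k)(u_{k+1}-u_k)=-F(u_k)$ for $k=0,1,\dots$*

Applying $E$ to the second component identifies $Z$ isometrically with $L^2(X)$. Since $EP=E$ and $a+\max(0,b-a)=\max(a,b)$, this turns $F(u)$ into $\Phi(w)$ and $G_F(u)T^{-1}$ into

$$
G=\alpha I+\chi H,\qquad \chi=\text{the characteristic function of }\{g(w)\ge\phi\}.
$$

One step of Algorithm 1 therefore maps $w$ to the solution $w_+$ of $G(w_+-w)=-\Phi(w)$.

**THEOREM 1** *Let Assumptions 1 and 2 hold. Then $G_F(u):U\to Z$ has an inverse that is bounded uniformly in $u\in U$. If $u_0$ is sufficiently close to $u^*$, the iterates of Algorithm 1 converge to $u^*$ superlinearly in $U$.*

*Proof.* Since $T$ is invertible, it suffices to argue in the variable $w$.

*Step 1: (Solvability).* Let $A=\alpha I+H$. For any characteristic function $\chi$ we have $(\chi Hh,Hh)=|\chi Hh|^2$, and hence

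$$
(Gh,Ah)=\tfrac34\alpha^2|h|^2+\alpha(h,Hh)+\big|\tfrac\alpha2h+\chi Hh\big|^2\ \ge\ \tfrac34\alpha^2|h|^2 .\tag{4}
$$

Thus $AG$ is coercive, as is $A$. Both are invertible by the Lax–Milgram lemma, and so is $G$. By (4) and the Cauchy–Schwarz inequality, $\|G^{-1}\|\le K:=4\|A\|/(3\alpha^2)$.

*Step 2: (Error equation).* Write $g=g(w)$ and $g^*=g(w^*)$. From $\Phi(w^*)=0$ and $H(w-w^*)=g-g^*$ we obtain

$$
G(w_+-w^*)=G(w-w^*)-\Phi(w)+\Phi(w^*)=r,\qquad
r:=\begin{cases}\max(0,\phi-g^*)&\text{where }g\ge\phi,\\ \max(0,g^*-\phi)&\text{where }g<\phi.\end{cases}\tag{5}
$$

So $r$ vanishes unless $\phi$ lies between $g$ and $g^*$, and in particular it vanishes outside $X_0$. With the fixed function $d=|g^*-\phi|$, we have pointwise on $X_0$

$$
r\in\{0,d\},\qquad 0\le r\le|g-g^*|.\tag{6}
$$

*Step 3: (Truncation).* Let $t>0$. Distinguishing $r\le t$ from $r>t$ in (6) gives, pointwise on $X_0$,

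$$
r^2\le t^2\chi_{\{0<d\le t\}}+t^{2-q}|g-g^*|^q .\tag{7}
$$

Let $\mu(t)$ be the measure of $\{0<d\le t\}\subset X_0$. These sets have finite measure and decrease to the empty set as $t\downarrow0$, so $\mu(t)\to0$. Suppose that $\delta=|w-w^*|>0$, and integrate (7) with $t=N\delta$, where $N>0$. By (2), (5) and Step 1,

$$
|w_+-w^*|^2\le K^2\big(N^2\mu(N\delta)+c^qN^{2-q}\big)\,\delta^2 .
$$

Given $\varepsilon>0$, choose first $N$ large and then $\rho>0$ small, so that the factor of $\delta^2$ is at most $\varepsilon^2$ for $\delta\le\rho$. Then $|w_+-w^*|\le\varepsilon|w-w^*|$ whenever $|w-w^*|\le\rho$, the case $w=w^*$ being trivial. The choice $\varepsilon=\frac12$ gives local convergence. Since $\varepsilon$ is arbitrary, the convergence is superlinear. ∎

**REMARK 2** Assumption 2 may be replaced by compactness of $e_u$. Indeed, $H$ is then compact, so the functions $(Hh)^2$ with $|h|\le1$ form a relatively compact, hence uniformly integrable, subset of $L^1(X)$. This means that

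$$
\tau(N):=\sup_{|h|\le1}\int_{\{|Hh|>N\}}(Hh)^2\to0\quad\text{as }N\to\infty .
$$

Inequality (7) remains true with $|g-g^*|^2\chi_{\{|g-g^*|>t\}}$ as its last term, and $\tau(N)$ then takes the place of $c^qN^{2-q}$.

## 4. Global convergence

The Newton step can be written as

$$
\alpha w_++g(w_+)=0\ \text{ where }\chi=1,\qquad \alpha w_++\phi=0\ \text{ where }\chi=0.\tag{8}
$$

This is the primal-dual active set strategy. It may also be started from any $p_0\in Y$, by taking for the first $\chi$ the characteristic function of $\{T^{-T}e_u^*p_0\ge\phi\}$. Step 1 shows that (8) is uniquely solvable for this $\chi$ too, and all later steps are those of Algorithm 1.

The next result is Theorem 4 of De Los Reyes and Kunisch (2009), with an explicit threshold. For a condition of the same kind for box constraints, see Hinze and Vierling (2009, Lemma 3.10).

**THEOREM 2** *Let Assumption 1 hold and let $\alpha>\|H\|$. Then, for every initialization, $(y(u_k),u_k,p(u_k))$ converges to $(y(u^*),u^*,p(u^*))$ in $Y\times U\times Y$.*

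*Proof.* Steps 1 and 2 did not use Assumption 2. Put $z_k=w_k-w^*$ and $|h|_H=(h,Hh)^{1/2}$, so that $|Hh|^2\le\|H\|\,|h|_H^2$. For $k\ge1$, (5) and (6) give $(\alpha I+\chi_kH)z_{k+1}=r_k$ with $|r_k|\le|Hz_k|$. Testing with $Hz_{k+1}$ yields

$$
\alpha|z_{k+1}|_H^2\le|Hz_k|\,|Hz_{k+1}|\le\|H\|\,|z_k|_H\,|z_{k+1}|_H .
$$

Hence $|z_k|_H\to0$ geometrically, and $|z_{k+1}|\le K|Hz_k|\to0$. The states and adjoint states converge by continuity. ∎

## 5. Nonlinear case

Let $C$ be surjective, and let the state equation be $e_1(y)+e_uu=f$, with a solution $(y^*,u^*)$.

**ASSUMPTION 3** *The map $e_1:Y\to Y'$ is twice Fréchet differentiable near $y^*$, $e_1''$ is continuous at $y^*$, and $e_1'(y^*)$ has a bounded inverse.*

Near $u^*$, the implicit function theorem provides a continuously differentiable state $y(u)$. The adjoint state, defined by $e_1'(y(u))^*p(u)=-J'(y(u))$, is differentiable. We define $F$, $G_F$, $g$ and $\Phi$ as before, with $p'(u)h$ in place of $p'(h)$. Differentiating the state and adjoint equations gives

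$$
(e_u^*p'(u)h,\tilde h)=(Qv,\tilde v)_Y+\langle p(u),e_1''(y(u))[v,\tilde v]\rangle_{Y,Y'},\tag{9}
$$

where $v=y'(u)h$ and $\tilde v=y'(u)\tilde h$. Thus $g'(w)$ is self-adjoint, and $g'$ is continuous at $w^*=Tu^*$.

The following statement contains Theorem 6 of De Los Reyes and Kunisch (2009).

**THEOREM 3** *Let $C$ be surjective, let Assumption 3 hold, and let $F(u^*)=0$. Suppose that $u\mapsto Ce_u^*p(u)$ is Fréchet differentiable at $u^*$ as a map into $L^q(\hat\Omega,\mathbb R^l)$ for some $q\in(2,\infty)$. Suppose also that there is $\kappa>0$ such that*

$$
\alpha|Ch|^2+\alpha|Ph|^2+(v,Qv)_Y+\langle p(u^*),e_1''(y^*)[v,v]\rangle_{Y,Y'}\ge\kappa|h|^2\tag{10}
$$

*for all $(v,h)\in Y\times U$ with $e_1'(y^*)v+e_uh=0$. Then Algorithm 1 is well defined near $u^*$ and converges locally superlinearly.*

*Proof.* By (9), (10) and continuity, there is $\beta>0$ such that $H_w=(\alpha-\beta)I+g'(w)$ is positive semi-definite and uniformly bounded for $w$ near $w^*$. The Newton operator $G=\alpha I+\chi g'(w)$ satisfies

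$$
\big(\chi+\tfrac\beta\alpha(1-\chi)\big)G=\beta I+\chi H_w .
$$

Step 1, applied to the right hand side, shows that $G$ has a uniformly bounded inverse.

In (5), the function $r$ is now accompanied by the term $\chi[g'(w)(w-w^*)-g+g^*]$. Its norm is $o(|w-w^*|)$, because $g'$ is continuous at $w^*$. Properties (6) are unchanged. Finally, Step 3 needs only the bound $|g-g^*|_{L^q(X_0)}\le c|w-w^*|$ near $w^*$, which follows from the differentiability hypothesis. Hence $|w_+-w^*|=o(|w-w^*|)$. ∎

## 6. An example

We show that continuity of $u\mapsto p(u)$ into $L^q$ cannot replace Assumption 2 for general $e_u$. The construction uses a cycle of the finite dimensional active set method, taken from Curtis, Han and Robinson (2015). Let

$$
M=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\\-3\end{pmatrix}.
$$

The leading principal minors of $M$ are $4$, $11$ and $2$, so we can fix $0<\alpha\le\lambda_{\min}(M)$.

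Take $\hat\Omega=(0,1)$, $m=l=3$, $C=I$, $\psi=0$, $f=0$ and $Y=H^1(0,1)$. Let $e_y$ be the Riesz map and let $V:U\to Y$ be unitary. Set

$$
e_u=-e_yV,\qquad Q=V(M-\alpha I)V^{-1},\qquad y_0=Vb .
$$

Assumption 1 holds, and $p$ is continuous into $Y\subset L^\infty(0,1)$.

We have $y(u)=Vu$ and $g(u)=(M-\alpha I)u+b$, so the iteration acts separately at each point. By (8), the new value satisfies $(Mu_++b)_i=0$ if $g_i(u)\ge0$, and $(u_+)_i=0$ otherwise. This gives:

| $u$ | $g(u)$ | $u_+$ |
|---|---|---|
| $(0,0,0)$ | $(2,1,-3)$ | $\frac1{11}(-13,6,0)$ |
| $\frac1{11}(-13,6,0)$ | $\frac1{11}(13\alpha,-6\alpha,2)$ | $\frac13(1,0,2)$ |
| $\frac13(1,0,2)$ | $-\frac13(\alpha,2,2\alpha)$ | $(0,0,0)$ |

The solution is the constant function $u^*=(-\frac12,0,0)$, since $g(u^*)=\frac12(\alpha,-3,-1)$ gives $\Phi(u^*)=0$. Now let $u_0=0$ on $(0,\varepsilon)$ and $u_0=u^*$ elsewhere. Then $|u_0-u^*|=\frac12\sqrt\varepsilon$ is arbitrarily small, but the iterates have period three and do not converge.
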